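\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\one}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Rectifiability of contact measures of excessive functions and the principle of smooth fit in several dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the line, the representing measure of the value function of an optimal stopping problem is computed from the reward on the stopping region, with a correction at each point where smooth fit fails. In $\R^d$, $d\geq2$, the correction is a measure of the same kind as a harmonic measure, and it can be fractal. We prove that any part of such a measure which is absolutely continuous with respect to the derivative of a $BV$ function is $(d-1)$-rectifiable. In particular, the harmonic measure of an arbitrary bounded open set is singular to the Cantor part of every $BV$ derivative. This holds for all symmetric uniformly elliptic operators in divergence form with measurable coefficients. For Lipschitz coefficients we also show that harmonic measure is rectifiable exactly where its decomposability bundle has dimension at least $d-1$.

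As an application we find the representing measure of the value function for non-degenerate diffusions with locally Lipschitz diffusion matrix. The speed measure, and the differential operator applied to the reward, are required to be absolutely continuous with respect to $BV$ derivatives and to have $(d-1)$-dimensional growth. Nothing is assumed about the stopping region. We deduce the early exercise premium formula in the multi-asset Black--Scholes model for difference-of-convex payoffs of polynomial growth. An example in $\R^3$ shows that the $BV$ condition cannot be dropped.
\end{abstract}

\section{Introduction}

Let $X=(X_t)_{t\geq0}$ be a non-degenerate diffusion in a domain $I\subset\R^d$. As on the line, we describe $X$ by a differential operator and a speed measure $m$. Put
$$
\cL u:=\dv(A\nabla u),\qquad \cL_bu:=\cL u+b\cdot\nabla u .
$$
The generator of $X$ maps $u$ to the density of $\cL_bu$ with respect to $m$. Standard Brownian motion has $A={\rm Id}$, $b=0$ and $m=2\,dx$, and a singular part in $m$ makes the process sticky. For $\alpha\geq0$, a function $f\geq0$ is $\alpha$-excessive if $\E_x(e^{-\alpha t}f(X_t))$ increases to $f(x)$ as $t\downarrow0$. The measure in the Riesz representation of a locally bounded $\alpha$-excessive function is $\sigma_f=\alpha fm-\cL_bf$.

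For a continuous reward $g\geq0$ consider the optimal stopping problem
\begin{equation}\label{osp}
V(x):=\sup_\tau\E_x\big(e^{-\alpha\tau}g(X_\tau)\big),\qquad \Gamma:=\{x:V(x)=g(x)\}.
\end{equation}
The function $V$ is $\alpha$-excessive and $\sigma_V$ is carried by $\Gamma$. An expression for $\sigma_V$ in terms of $g$ and $\Gamma$ leads to early exercise premium formulas and to integral equations for $\Gamma$; see, e.g., Christensen and Salminen \cite{CS}. If $\cL g$ is a measure one has
\begin{equation}\label{defect}
\sigma_V=\one_\Gamma\,(\alpha gm-\cL_bg)-\nu,\qquad \nu:=\one_\Gamma\,\cL(V-g)\geq0 .
\end{equation}
We call $\nu$ the \emph{contact measure} of $V-g$. It is the analytic counterpart of the local time at zero of $(V-g)(X)$, which was studied by Jacka \cite{Jacka}.

For $d=1$, Salminen and Ta \cite{ST} express the jump of the derivative of an excessive function through the atoms of its representing measure and of the speed measure. The contact measure is then a sum of point masses, one at each point where smooth fit fails. We refer also to Lamberton and Zervos \cite{LZ}. The question of this paper is whether the failure of smooth fit accounts for all of $\nu$ when $d\geq2$.

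The difficulty is that every harmonic measure is a contact measure. Smooth fit at a point says, roughly, that $\nu$ has zero $(d-1)$-dimensional density there. But Wolff \cite{W95} constructed harmonic measures in $\R^3$ of dimension greater than two. The answer must therefore depend on the structure of $m$ and $\cL g$, and not just on their size. On the line every Radon measure is the derivative of a function of locally bounded variation, and this is the property which we keep. Measures which are absolutely continuous with respect to $BV$ derivatives will be called laminated. Among them are Lebesgue measure, surface measures, measures on Cantor families of hypersurfaces and Hessians of convex functions.

The second section contains the potential theory that we need. We also show there that a laminated measure is, at almost every point, spread along a hyperplane in a weak sense.

The main result, Theorem \ref{main}, is in the third section. It states that a contact measure is carried by countably many Lipschitz graphs wherever it is spread along a hyperplane. The matrix $A$ need only be symmetric, measurable and locally uniformly elliptic. It follows that the harmonic measure of any bounded open set is singular to the Cantor part of any $BV$ derivative (Corollary \ref{cantor}). For locally Lipschitz $A$ we obtain three characterizations of the rectifiable part of harmonic measure (Corollary \ref{equiv}).

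The closest earlier results concern the Laplacian. Harmonic measure is singular to Lebesgue measure, and has dimension less than $d$ by Bourgain \cite{Bou}. Ambrosio, Ponce and Rodiac \cite{APR} show that the absolutely continuous part of a measure $\Delta u$ vanishes on the level sets of $u$. In the plane, harmonic measure lives on a set of $\sigma$-finite length by Wolff \cite{W93}, and this gives the statement on Cantor parts for $d=2$ and $A={\rm Id}$. Azzam et al.\ \cite{seven} prove in all dimensions that harmonic measure is rectifiable on any set of \emph{finite} $\cH^{d-1}$-measure on which it is absolutely continuous with respect to $\cH^{d-1}$. A Cantor part vanishes on all such sets, so their theorem does not apply to it. Their theorem also fails for measurable coefficients, see David and Mayboroda \cite{DM}. Our proof uses no singular integrals. It is a sawtooth argument in the tradition of Hunt and Wheeden \cite{HW}. For the use of Lipschitz subdomains in rough domains see also Akman, Azzam and Mourgoglou \cite{AAM}.

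In the fourth section we return to (\ref{defect}). When $A$ is locally Lipschitz and $m$ and $|\cL g|$ are laminated with $(d-1)$-dimensional growth, $\nu$ is a surface measure whose density is given by the jump of the normal derivative of $V-g$ (Theorem \ref{value}). In contrast to the smooth fit theory of De Angelis and Peskir \cite{DP}, no regularity of $\partial\Gamma$ is assumed. We then derive the early exercise premium formula for difference-of-convex payoffs. For convex payoffs, where there is no surface term, this is due to Klimsiak and Rozkosz \cite{KR}. The call on the minimum of two assets is treated by Detemple, Feng and Tian \cite{DFT}. We end with a $C^1$ reward in $\R^3$, with $|\Delta g|$ not laminated, for which smooth fit holds everywhere and yet $\nu\neq0$.

\section{Riesz representation and laminated measures}

Throughout, $d\geq2$ and $O\subset\R^d$ is open. In this section and the next, $A$ is a symmetric Borel matrix function on $O$ whose eigenvalues are locally bounded away from $0$ and $\infty$. The words harmonic and superharmonic refer to $\cL$. Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$, and $B_r:=B(0,r)$. The mean of $u$ over a ball $B$ is $(u)_B$, and $\cH^k$ is Hausdorff measure. A Lipschitz graph in the direction $e$ is the graph of a Lipschitz function over $e^\perp$. A measure is \emph{rectifiable} if it is carried by countably many Lipschitz graphs and vanishes on $\cH^{d-1}$-null sets.

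We use the standard theory of $\cL$, for which see \cite{LSW,HH,Kenig}. This includes Harnack's inequality, the interior H\"older estimate, and the local bound of a subsolution by the $L^1$-norm of its positive part. Let $G_D$ be the Green function of an open set $D\Subset O$, and $G_D\lambda$ the potential of a measure $\lambda$. If $D$ lies in a ball $B\Subset O$ of radius $R$, then
\begin{equation}\label{green}
G_D(x,y)\leq C\int_{|x-y|}^{4R}t^{1-d}\,dt,\qquad\text{and hence}\qquad \int_DG_D\lambda\,dx\leq CR^2\lambda(D).
\end{equation}
Also $G_B(x,y)\geq cR^{2-d}$ for $x,y$ in the concentric ball of radius $R/2$.

Let $\cD(O)$ be the class of functions which, near each point, are the difference of two bounded superharmonic functions. A function $u\in\cD(O)$ is defined everywhere, is quasi-continuous and belongs to $W^{1,2}_{loc}$, and $u^\pm\in\cD(O)$. The distribution $\mu=\cL u$ is a signed Radon measure which charges no polar set. The identity $\int\psi\,d\mu=-\int A\nabla u\cdot\nabla\psi\,dx$ holds for bounded quasi-continuous $\psi\in W^{1,2}$ with compact support. In each open $D\Subset O$ the potential $G_D|\mu|$ is bounded, and the Riesz representation
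\begin{equation}\label{riesz}
u=h-G_D\mu
\end{equation}
holds at every point, with $h$ harmonic. If $u\geq0$ then $h\geq0$.

For $u\in\cD(O)$ with $u\geq0$, the \emph{contact measure} of $u$ is the restriction $\nu$ of $\cL u$ to $\{u=0\}$. The next fact is classical; see Fuglede \cite{Fug} for the Laplacian.

\begin{proposition}\label{kato}
Contact measures are non-negative.
\end{proposition}
\begin{proof}
Let $\phi\geq0$ be a test function and take $\psi=\phi\,(1-u/\eps)^+$. Since $\nabla u=0$ a.e.\ on $\{u=0\}$,
$$
\int\phi\,(1-u/\eps)^+\,d\mu\geq-\int_{\{0<u<\eps\}}|A\nabla u\cdot\nabla\phi|\,dx .
$$
As $\eps\downarrow0$ the left side tends to $\int\phi\,d\nu$ and the right side to $0$.
\end{proof}

Let $\omega^z$ be the harmonic measure of $D$ at $z$. For a finite measure $\lambda$ on $D$ put $\hat\lambda:=\int\omega^z\lambda(dz)$. If $D\Subset B\Subset O$, then $G_B\hat\lambda\leq G_B\lambda$ and
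\begin{equation}\label{sweep}
G_B\lambda-G_B\hat\lambda=
\begin{cases}
G_D\lambda&\text{in }D,\\
0&\text{in }B\setminus\bar D\text{ and at the regular points of }\partial D,
\end{cases}
\end{equation}
wherever $G_B\lambda$ is finite.

\begin{example}\label{hm}
Let $O=\R^d$, let $D$ be any bounded open set, and let $z\in D$. The function $u=G_B\delta_z-G_B\omega^z$ is non-negative and belongs to $\cD(B\setminus\{z\})$, where $\cL u=\omega^z$. By (\ref{sweep}) it vanishes on $\partial D$ outside a polar set. Hence its contact measure is $\omega^z$.
\end{example}

We need two estimates in Lipschitz domains. Let $d\geq3$, write $z=(z',z_d)$, and let
\begin{equation}\label{cyl}
D=\{z:\ |z'|<\ell,\ f(z')<z_d<4\ell\},
\end{equation}
where $f$ is $1$-Lipschitz and $f(0)=0$. All points of $\partial D$ are regular. For $w\in\partial D$ and $0<s<\ell/10$,
\begin{align}
\omega^z(B(w,2s))&\geq c, &&z\in D\cap B(w,s),\label{E1}\\
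\omega^z(B(w,2s))&\leq Cs^{d-2}G_D(z,a), &&z\in D\setminus B(w,8s),\label{E2}
\end{align}
where $a$ is any point of $D\cap B(w,s)$ with $\dist(a,\partial D)\geq\eta s$. The constants depend only on $d$, $\eta$ and the ellipticity bounds. See Caffarelli et al.\ \cite{CFMS} and \cite[Section 1.3]{Kenig}. If $A$ is Lipschitz, then moreover $\omega^z\ll\cH^{d-1}$ on $\partial D$. This is the theorem of Dahlberg \cite{Dahl}; for variable coefficients see Kenig and Pipher \cite{KP}.

We turn to the measures. We use the differentiation theory of Radon measures in \cite[Chapter 2]{Mat} and the theory of $BV$ functions in \cite[Chapter 3]{AFP}. A Radon measure is \emph{laminated} if it is absolutely continuous with respect to $\sum_i|Df_i|$ for some sequence $f_i\in BV_{loc}(O)$. By the structure theorem for $BV$ derivatives,
\begin{equation}\label{sfin}
\begin{gathered}
\text{the restriction of a laminated measure to a Borel set}\\
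\text{of $\sigma$-finite $\cH^{d-1}$-measure is rectifiable.}
\end{gathered}
\end{equation}
Lebesgue measure and the Cantor parts $|D^cf|$ are laminated and charge no Lipschitz graph. Rectifiable measures are laminated, as one sees from the indicators of subgraphs.

Alberti and Marchese \cite{AM} attach to a Radon measure $\nu$ its \emph{decomposability bundle} $T(\nu,x)$. It is the largest field of linear subspaces along which every Lipschitz function is differentiable $\nu$-a.e. We use the following facts from \cite[Sections 2, 5 and 6]{AM}. The bundle does not change when $\nu$ is restricted to a Borel set. For a rectifiable measure it is the tangent hyperplane. Finally, let $\nu$ be finite and let $v(x)\in T(\nu,x)\setminus\{0\}$ be a bounded Borel field. Then $\nu$ is absolutely continuous with respect to a finite measure $\int\cH^1|_{E_t}\,dt$, where the sets $E_t$ are $1$-rectifiable and, on a set carrying $\nu$, tangent to $v$ at $\cH^1$-a.e.\ point.

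Let $\Pi$ be a hyperplane through the origin and $x\in{\rm supp}\,\nu$. We say that $\nu$ is \emph{spread along $\Pi$ at $x$} if there is $K\geq1$ such that, for each $v\in\Pi$,
\begin{equation}\label{spread}
\nu(B(x,r))\leq K\,\nu(B(x+rv,Kr))\qquad\text{for all sufficiently small }r.
\end{equation}
The threshold for $r$ may depend on $v$. No doubling or density condition is imposed.

\begin{proposition}\label{lam}
Let $\nu$ be a Radon measure and $E$ a Borel set. Suppose that $\nu|_E$ is laminated, or that $\dim T(\nu,x)\geq d-1$ for $\nu$-a.e.\ $x\in E$. Then $\nu$ is spread along a hyperplane at $\nu$-a.e.\ point of $E$.
\end{proposition}
\begin{proof}
Suppose first that $\nu=\int\nu_t\,dt$, where $\nu_t\ll\cH^k|_{E_t}$, the sets $E_t$ are $k$-rectifiable and $k\leq d-1$. Let $v$ be a Borel field which is tangent to $E_t$ at $\nu_t$-a.e.\ point, for a.e.\ $t$. We claim that for $\nu$-a.e.\ $x$
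\begin{equation}\label{one}
\nu(B(x,r))\leq4^d\,\nu(B(x+rv(x),2r))\qquad\text{for all small }r.
\end{equation}
For a.e.\ $t$ and $\nu_t$-a.e.\ $y$, the measures $r^{-k}\nu_t(y+r\,\cdot)$ converge to a positive multiple of $\cH^k$ on the tangent plane. Hence
\begin{equation}\label{leaf}
\nu_t(B(y,2r))\leq2\cdot4^k\,\nu_t(B(y+rv(y),r/2))
\end{equation}
for small $r$. Let $E_t^j$ be the set of $y$ where (\ref{leaf}) holds for all $r<1/j$. The measures $\nu^j:=\int\nu_t|_{E^j_t}\,dt$ increase to $\nu$. So for $\nu$-a.e.\ $x$ there is $j$ such that, for small $r$,
$$
\nu^j(Z_r)\geq\tfrac12\nu(B(x,r)),\qquad Z_r:=\{y\in B(x,r):|v(y)-v(x)|<1/2\}.
$$
Let $r<1/j$. If $Z_r\cap E^j_t$ contains a point $y$, then (\ref{leaf}) at $y$ gives
$$
\nu_t(Z_r\cap E^j_t)\leq2\cdot4^k\,\nu_t(B(x+rv(x),2r)).
$$
Otherwise this inequality is trivial. Integration in $t$ proves (\ref{one}).

By the density theorem we may prove (\ref{spread}) separately for the restrictions of $\nu$ to countably many Borel sets, at the cost of a factor $2$. In the laminated case we may thus assume $\nu\ll|Df|$. By the coarea formula, $|Df|=\int\cH^{d-1}|_{E_t}\,dt$, where $E_t$ is the reduced boundary of $\{f>t\}$. Its tangent plane is a.e.\ the hyperplane $\Pi(x)$ orthogonal to $(dDf/d|Df|)(x)$. Apply (\ref{one}) to the projection $v(x)$ of $q$ onto $\Pi(x)$, for each $q\in{\mathbb Q}^d$. These vectors are dense in $\Pi(x)$, and (\ref{spread}) follows.

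In the second case we may assume $\nu$ finite. We use the projections $v(x)$ of $q$ onto $T(\nu,x)$ and apply (\ref{one}) with $k=1$ to the restriction of $\nu$ to $\{v\neq0\}$. This gives (\ref{spread}) for all $v\in T(\nu,x)$.
\end{proof}

\section{Rectifiability}

\begin{thm}\label{main}
Let $u\in\cD(O)$ be non-negative with contact measure $\nu$. Let $E$ be a Borel set such that $\nu$ is spread along a hyperplane at $\nu$-a.e.\ point of $E$. Then $\nu|_E$ is carried by countably many Lipschitz graphs. If $A$ is locally Lipschitz, then $\nu|_E$ is rectifiable.
\end{thm}

The idea is to hang a cone from every point of a compact set $F\subset E$ and to consider the domain $D$ above the cones. A boundary point of $D$ which is not in $F$ lies on the side of a cone. Since $\nu$ is spread horizontally at the vertex, some of its mass lies in $D$ directly above that boundary point. Near a density point of $F$ there is very little mass in $D$, and so most of the lower boundary of $D$ must belong to $F$.

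\begin{proof}
The statement is local. We may therefore assume that $A$ is uniformly elliptic, that $\mu:=\cL u$ is finite, and that $E\subset\{u=0\}$. Let $d\geq3$; the case $d=2$ is treated at the end. After removing a null set from $E$, we may assume that at each $y\in E$ the measure $\nu$ is spread along a hyperplane $n(y)^\perp$, $|n(y)|=1$, and that
\begin{equation}\label{dens}
|\mu|(B(y,r))\leq2\nu(B(y,r))\qquad\text{for small }r.
\end{equation}
Let $\mathcal N$ be a countable dense subset of $\{n(y):y\in E\}$. We prove the following.

\medskip\noindent
\emph{Claim.} Every Borel set $E'\subset E$ with $\nu(E')>0$ contains a Borel set $W$ with $\nu(W)>0$ which lies on a Lipschitz graph in a direction from $\mathcal N$. Moreover, $W$ has positive harmonic measure in a domain congruent to one of the form (\ref{cyl}).

\medskip\noindent
\emph{Step 1. A pointwise inequality.} Fix $y\in E$ and put $\Pi=n(y)^\perp$. In this step constants may depend on $y$. Apply (\ref{spread}) to a finite $1$-net and increase $K$ by one. Then (\ref{spread}) holds uniformly for $v\in\Pi\cap\bar B_R$, for each fixed $R$.

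For $R\geq K$ the set $\Pi\cap B_R$ contains at least $c(R/K)^{d-1}$ points at mutual distance at least $2K$. The corresponding balls in (\ref{spread}) are disjoint and lie in $B(y,2Rr)$. Fixing $R$ large, we get $\nu(B(y,r))\leq(2R)^{3/2-d}\,\nu(B(y,2Rr))$ for small $r$. By iteration,
$$
\nu(B(y,t))\leq C(t/r)^{d-3/2}\,\nu(B(y,r)),\qquad 0<t\leq r,\ r\text{ small}.
$$
Write $u=h-G_B\mu$ in $B=B(y,r)$. Since $u(y)=0$, (\ref{green}) and (\ref{dens}) give
$$
h(y)\leq G_B|\mu|(y)\leq C\sum_{i\geq0}(2^{-i}r)^{2-d}\nu(B(y,2^{-i}r))\leq Cr^{2-d}\nu(B).
$$
By Harnack's inequality and (\ref{green}),
$$
\int_{B(y,r/2)}u\,dx\leq Cr^2\nu(B(y,r)).
$$
Choose $e\in\mathcal N$ with $|e-n(y)|\leq1/4$. A unit vector $v\perp e$ is within $1/4$ of its projection $\tilde v$ onto $\Pi$. With $r=s/(4K)$ we have $B(y+s\tilde v,Kr)\subset B(y+sv,s/2)$. Thus (\ref{spread}) shows that, for some integer $k\geq2$,
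\begin{equation}\label{star}
\int_{B(y,s/k)}u\,dx\leq ks^2\,\nu(\bar B(y+sv,s/2)),\qquad 0<s<1/k,\ \ v\perp e,\ |v|=1 .
\end{equation}

For given $e$ and $k$, the points $y$ with $\dist(y,O^c)\geq2/k$ which satisfy (\ref{star}) form a closed set. Hence there are $e$, $k$ and a compact set $F\subset E'$ with $\nu(F)>0$ such that (\ref{star}) holds on $F$. We take $e$ as the last coordinate vector.

\medskip\noindent
\emph{Step 2. Rescaling.} At $\nu$-a.e.\ $x\in F$ we have $|\mu|(B(x,r)\setminus F)=o(\nu(B(x,r)))$. At $\nu$-a.e.\ $x$ we also have $\liminf_{r\to0}\nu(B(x,7r))/\nu(B(x,r))<\infty$, since otherwise $r^{-d}\nu(B(x,r))\to0$. Fix a point $x\in F$ with both properties, and radii $r_j\to0$ along which the last ratio is bounded. Put
$$
u_j(z):=\frac{r_j^{d-2}\,u(x+r_jz)}{\nu(B(x,r_j))},\qquad \mu_j:=\frac{\mu(x+r_j\,\cdot)}{\nu(B(x,r_j))},\qquad F_j:=\frac{F-x}{r_j},
$$
and define $\nu_j$ in the same way as $\mu_j$. Then $\cL_ju_j=\mu_j$, where $\cL_j$ has the same ellipticity bounds as $\cL$. Green functions and harmonic measures now refer to $\cL_j$. We have $0\in F_j$ and
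$$
\nu_j(B_1)=1,\qquad\nu_j(B_7)\leq C,\qquad|\mu_j|(B_7\setminus F_j)\leq\eps_j,
$$
with $0<\eps_j\to0$. Inequality (\ref{star}) holds for $u_j$, $\nu_j$, $y\in F_j$ and $s<1/(kr_j)$. From now on $j$ is large, and constants do not depend on $j$.

We first show that
\begin{equation}\label{lower}
\int_{B_3}u_j\,dz\geq c_0>0 .
\end{equation}
The function $\tilde u:=u_j-G_{B_4}\mu_j^-\leq u_j$ is subharmonic in $B_4$. Hence $\tilde u\leq M:=C\int_{B_3}u_j\,dz$ on $B_2$. The function $M-\tilde u\geq0$ is superharmonic in $B_2$, with Riesz measure $\mu_j^+\geq\nu_j$. So $M-\tilde u\geq G_{B_2}\nu_j\geq c$ on $B_1$. As $u_j\geq0$, we get $M\geq c-G_{B_4}\mu_j^-$ on $B_1$. By Proposition \ref{kato}, $\mu_j^-(B_4)\leq\eps_j$. Averaging over $B_1$ gives $M\geq c-C\eps_j$, which proves (\ref{lower}).

\medskip\noindent
\emph{Step 3. A cone free of $F_j$.} Let $0<\delta<1/(3k)$ and take a maximal $\delta$-separated subset of $F_j\cap B_4$. The balls of radius $2\delta$ about its points cover $N:=\{z\in B_3:\dist(z,F_j)<\delta\}$. The concentric balls of radius $3k\delta$ have bounded overlap. So (\ref{star}) with $s=2k\delta$ gives $\int_Nu_j\,dz\leq C\delta^2$. Fix $\delta$ so that this is at most $c_0/2$. By (\ref{lower}) there are points $x_j\in B_3$ with
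$$
\dist(x_j,F_j)\geq\delta,\qquad\int_{B(x_j,\delta/2)}u_j\,dz\geq c .
$$
Let $y_j\in F_j$ be nearest to $x_j$. The ball $U_j:=B(x_j,|x_j-y_j|)$ lies in $B_6$ and misses $F_j$. Along a subsequence, $x_j\to x_*$ and $y_j\to y_*$. Put $U:=B(x_*,|x_*-y_*|)$. By (\ref{riesz}) and (\ref{green}), $u_j$ is within $C\eps_j$ in $L^1(U_j)$ of a non-negative harmonic function. Harnack's inequality then shows that
\begin{equation}\label{pos}
\liminf_{j\to\infty}\int_Bu_j\,dz>0\qquad\text{for every ball }B\Subset U .
\end{equation}

Let $\xi=(\xi',\xi_d):=(x_*-y_*)/|x_*-y_*|$. Suppose that $|\xi'|>1/2$ and put $v=(\xi'/|\xi'|,0)$. For a fixed small $s$ we have $\bar B(y_*+sv,s/2)\subset U$, and so $\bar B(y_j+sv,s/2)\subset U_j$. Then the right side of (\ref{star}) at $y_j$ tends to $0$, while by (\ref{pos}) the left side does not. Hence $|\xi'|\leq1/2$.

Replacing $e$ by $-e$ if necessary, we have $\xi_d\geq\sqrt3/2$. On the cone $\{z_d\geq\frac23|z'|\}$ this gives $z\cdot\xi\geq(\frac{\sqrt3}2-\frac34)z_d\geq c|z|$. So there is $\ell\in(0,1/10)$ such that
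\begin{equation}\label{cone}
y_j+\{z:\ z_d\geq\tfrac23|z'|,\ 0<|z|\leq5\ell\}\subset U_j
\end{equation}
for all large $j$, and the same holds for $y_*$ and $U$.

\medskip\noindent
\emph{Step 4. The domain above the cones.} Move the origin to $y_j$. Let $Q:=\{|z'|\leq\ell,\ |z_d|\leq4\ell\}$. By (\ref{cone}), $y_d\leq\frac23|y'|$ for all $y\in F_j\cap Q$. Define
\begin{equation}\label{env}
f(z'):=\max_{y\in F_j\cap Q}\big(y_d-|z'-y'|\big).
\end{equation}
This function is $1$-Lipschitz and $|f(z')|\leq|z'|$. Let $D$ be the domain (\ref{cyl}). It is disjoint from $F_j$, so the restriction $\lambda$ of $|\mu_j|$ to $D$ has mass at most $\eps_j$.

Let $\rho$ be the uniform probability measure on $B^0:=B(2\ell e,\ell/2)$, and let $\omega:=\hat\rho$. Write $u_j=h-G_D\mu_j$ in $D$. By (\ref{pos}), (\ref{green}) and Harnack's inequality, $h\geq c$ on $B^0$. The potential $G_D\rho$ is bounded by a constant. By the maximum principle there is $\gamma>0$, independent of $j$, with $h\geq\gamma G_D\rho$. Therefore
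\begin{equation}\label{barrier}
u_j\geq\gamma\,G_D\rho-G_D\lambda .
\end{equation}
This remains true outside $D$ if the potentials are extended by zero.

Let $\Sigma:=\partial D\cap B_{\ell/200}$, which is part of the graph of $f$, and put
$$
W:=\{w\in\Sigma:\ \hat\lambda(B(w,s))\leq\sqrt{\eps_j}\,\omega(B(w,s))\text{ for all }s>0\}.
$$
The weak type inequality for the centred maximal function \cite[Theorem 2.19]{Mat} gives $\omega(\Sigma\setminus W)\leq C\sqrt{\eps_j}$. By (\ref{E1}) and Harnack's inequality, $\omega(\Sigma)\geq c$. Hence $\omega(W)>0$.

\medskip\noindent
\emph{Step 5. $W$ is contained in $F_j$.} Suppose that $w\in W\setminus F_j$. Let $y$ attain the maximum in (\ref{env}) for $z'=w'$. Then $S:=|w'-y'|>0$ and $y_d=w_d+S$. From
$$
-|w'|\leq w_d\leq\tfrac23|y'|-|y'|+|w'|
$$
we get $|y'|\leq6|w'|$, and so $S\leq7\ell/200$. Also $y_d\leq f(y')\leq f(w')+S=y_d$, so $y$ lies on the graph of $f$. Consider the balls
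$$
B^1:=\bar B(w+Se,S/2),\qquad B^2:=B\Big(y+\frac S{2k}e,\frac S{4k}\Big).
$$
Since $f$ is $1$-Lipschitz, both lie in $D\cap B(w,2S)$, at distance at least $S/(10k)$ from $\partial D$. The centre of $B^1$ equals $y+Sv$, where $v=((w'-y')/S,0)$. Hence (\ref{star}) at $y$, followed by (\ref{E1}) with $s=2S$, gives
\begin{equation}\label{a}
S^{d-2}(u_j)_{B^2}\leq C\lambda(B^1)\leq C\hat\lambda(B(w,4S)).
\end{equation}

Let $q$ be the Green potential in $D$ of the uniform probability measure on $B^2$. Then $S^{d-2}q\leq C$, and $q$ vanishes on $\partial D$ and is harmonic off the closure of $B^2$. By (\ref{E1}) and the maximum principle, $S^{d-2}q(z)\leq C\omega^z(B(w,4S))$ for all $z\in D$. Integrating against $\lambda$ and using the symmetry of $G_D$, we get
\begin{equation}\label{b}
S^{d-2}(G_D\lambda)_{B^2}\leq C\hat\lambda(B(w,4S)).
\end{equation}
Finally, (\ref{E2}) with $z\in B^0$ and $a\in B^2$ gives
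\begin{equation}\label{c}
\omega(B(w,4S))\leq CS^{d-2}(G_D\rho)_{B^2}.
\end{equation}
Average (\ref{barrier}) over $B^2$ and insert (\ref{a}), (\ref{b}) and (\ref{c}). The result is
$$
\gamma\,\omega(B(w,4S))\leq C\hat\lambda(B(w,4S))\leq C\sqrt{\eps_j}\,\omega(B(w,4S)),
$$
with $C$ independent of $j$ and $w$. As $\omega(B(w,4S))>0$, this is impossible for large $j$.

\medskip\noindent
\emph{Step 6. Conclusion.} By (\ref{barrier}) and (\ref{sweep}), the function $u_j-\gamma G_D\rho+G_D\lambda$ is non-negative and of class $\cD$ near $\bar D$. On $\partial D$ its image under $\cL_j$ is $\mu_j-\gamma\omega+\hat\lambda$. By Step 5 the function vanishes on $W$, so Proposition \ref{kato} gives $\nu_j(W)\geq\gamma\omega(W)-\hat\lambda(W)$. The definition of $W$ and differentiation of measures give $\hat\lambda(W)\leq\sqrt{\eps_j}\,\omega(W)$. Hence $\nu_j(W)>0$ for large $j$. Undoing the scaling proves the Claim.

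Among the countable unions $R$ of Lipschitz graphs in directions from $\mathcal N$, choose one which maximizes $\nu(E\cap R)$. The Claim shows that $\nu(E\setminus R)=0$. Now let $A$ be Lipschitz and let $E'\subset E$ be a Borel set with $\cH^{d-1}(E')=0$. By Dahlberg's theorem $E'$ has zero harmonic measure in every domain of the form (\ref{cyl}). So $\nu(E')=0$ by the Claim.

If $d=2$, regard $u$ as a function on $O\times\R$ and replace $A$ by ${\rm diag}(A,1)$. The contact measure becomes $\nu\otimes dt$, and it is spread along $n(y)^\perp\times\R$. All directions in $\mathcal N$ then lie in $\R^2\times\{0\}$, so the graphs obtained above meet each plane $\{t={\rm const}\}$ in Lipschitz graphs. The first assertion follows by Fubini's theorem. The second follows because $\cH^1(E')=0$ implies $\cH^2(E'\times\R)=0$.
\end{proof}

\begin{corollary}\label{cantor}
Let $A$ be symmetric, measurable and locally uniformly elliptic.
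\begin{itemize}
\item[(i)] If $\nu$ is a contact measure and $\nu|_E$ is laminated, then $\nu|_E$ is rectifiable.
\item[(ii)] Let $u_1,u_2\in\cD(O)$. The restriction of $\cL u_1-\cL u_2$ to $\{u_1=u_2\}$ is singular to every laminated measure which charges no Lipschitz graph.
\item[(iii)] If $O=\R^d$, the harmonic measure of every bounded open set is singular to $dx+|D^cf|$, for every $f\in BV_{loc}(\R^d)$.
\end{itemize}
\end{corollary}
\begin{proof}
Part (i) follows from Proposition \ref{lam}, Theorem \ref{main} and (\ref{sfin}). Let $\lambda$ be laminated and charge no Lipschitz graph. The part of a contact measure which is absolutely continuous with respect to $\lambda$ is rectifiable by (i), and hence zero. For (ii) apply this to $(u_1-u_2)^+$ and $(u_1-u_2)^-$. For (iii) apply it to Example \ref{hm}.
\end{proof}

\begin{corollary}\label{equiv}
Let $A$ be in addition locally Lipschitz. Let $\nu$ be a contact measure, for instance the harmonic measure of a bounded open set. For a Borel set $E$ the following are equivalent:
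\begin{itemize}
\item[(a)] $\nu|_E$ is rectifiable;
\item[(b)] $\nu|_E$ is laminated;
\item[(c)] $\dim T(\nu,x)\geq d-1$ for $\nu$-a.e.\ $x\in E$;
\item[(d)] $\nu$ is spread along a hyperplane at $\nu$-a.e.\ $x\in E$.
\end{itemize}
\end{corollary}
\begin{proof}
We noted in Section 2 that (a) implies (b) and (c). Each of these implies (d) by Proposition \ref{lam}, and (d) implies (a) by Theorem \ref{main}.
\end{proof}

\begin{remark}
{\bf (i)} The number $d-1$ in (c) is sharp. Let $\omega$ be the harmonic measure of a disc with the middle thirds Cantor set removed, restricted to that set. Then $\omega\otimes dx$ on $\R^2\times\R^{d-2}$ is a contact measure for the Laplacian. Its bundle has dimension at least $d-2$, and it is carried by an $\cH^{d-1}$-null set.

{\bf (ii)} Condition (\ref{spread}) holds at $x$ if the measures $\nu(x+r\,\cdot)/\nu(B(x,r))$ converge vaguely, as $r\to0$, to a positive multiple of $\cH^{d-1}$ on a hyperplane. For locally Lipschitz $A$, harmonic measure is therefore rectifiable wherever it has such a limit. Nothing needs to be assumed about its density or about the domain.
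\end{remark}

\section{Application to optimal stopping}

\subsection{Smooth fit}

In this section $A$ is symmetric, positive definite and locally Lipschitz on the domain $I$, and $b$ is Borel and locally bounded. A measure $\kappa$ has \emph{$(d-1)$-dimensional growth} if $\kappa(B(x,r))\leq Cr^{d-1}$ for small $r$, locally uniformly in $x$. By (\ref{green}), such a measure has bounded continuous potentials on balls $B\Subset I$. Our assumption on the data is the following.
\begin{itemize}
\item[(L)] The reward $g$ is locally Lipschitz, $\cL g$ is a signed Radon measure, and $\kappa:=dx+m+|\cL g|$ is laminated and has $(d-1)$-dimensional growth.
\end{itemize}
The conditions on $g$ hold whenever $g$ is locally a difference of convex functions. Indeed, a convex function $g$ has $\nabla g\in BV_{loc}\cap L^\infty_{loc}$ and $|D^2g|\leq C\Delta g$, and the divergence theorem gives the growth. Put
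$$
\Theta:=\{z\in I:\ \limsup_{r\to0}r^{1-d}\kappa(B(z,r))>0\}.
$$
This set depends only on the data. It plays the part of the sticky points and the corners of the reward on the line. We say that \emph{smooth fit} holds at $z\in\Gamma$ if $(V-g)(z+y)=o(|y|)$ as $y\to0$.

We begin with an analytic statement, which serves for both infinite and finite horizon.

\begin{proposition}\label{vi}
Assume {\rm(L)}. Let $V\geq g$ be continuous and in $W^{1,2}_{loc}(I)$, and let $\Gamma=\{V=g\}$. Suppose that $\cL_bV=\varphi m-\sigma$, where $\varphi$ is Borel and locally bounded and $\sigma\geq0$ is a Radon measure carried by $\Gamma$. Put $u:=V-g$.
\begin{itemize}
\item[(i)] Smooth fit holds at every point of $\Gamma\setminus\Theta$.
\item[(ii)] Up to an $\cH^{d-1}$-null set, $\Theta$ is covered by countably many Lipschitz graphs. Let $n$ be its unit normal. For $\cH^{d-1}$-a.e.\ $z\in\Gamma\cap\Theta$ there is $J(z)\geq0$ such that
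\begin{equation}\label{J}
u(z+y)+u(z-y)=J(z)\,|y\cdot n(z)|+o(|y|)\qquad\text{as }y\to0 .
\end{equation}
\item[(iii)] $\sigma=\one_\Gamma\,(\varphi m-\cL_bg)-J\,(n\cdot An)\,\cH^{d-1}|_{\Gamma\cap\Theta}$.
\end{itemize}
\end{proposition}

If the one-sided normal derivatives of $u$ exist at $z$, then $J(z)$ is the jump between them. We do not need, and do not assert, their separate existence.

\begin{proof}
All bounds below are local. Let $\eta$ be a cut-off function for $B(x,r)$ in $B(x,2r)$, and let $M$ be the supremum of $V$ on the larger ball. Test the inequality $\cL_bV\leq\varphi m$ with $\eta^2(M-V)$. Since $V$ is continuous and $m$ has $(d-1)$-dimensional growth, this gives $\int_{B(x,r)}|\nabla V|^2dy=o(r^{d-2})$. Hence
\begin{equation}\label{cacc}
\int_{B(x,r)}|\nabla V|\,dy=o(r^{d-1}),\qquad\text{locally uniformly in }x .
\end{equation}
Thus $\mu:=\cL u$ is the sum of $-\sigma$ and a measure whose variation has $(d-1)$-dimensional growth. It follows that $u\in\cD(I)$. As $\nabla V=\nabla g$ a.e.\ on $\Gamma$, the contact measure of $u$ is
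\begin{equation}\label{nu}
\nu=\one_\Gamma\,(\varphi m-\cL_bg)-\sigma .
\end{equation}
Both $\nu$ and $\sigma$ are non-negative, so $\nu+\sigma\leq C\kappa$. In particular $\nu$ is laminated, and by Corollary \ref{cantor} it is rectifiable. It therefore has positive $(d-1)$-dimensional density $\nu$-a.e., which shows that
\begin{equation}\label{carried}
\nu\text{ is carried by }\Gamma\cap\Theta .
\end{equation}
We also obtain $|\mu|\leq C\kappa+C|\nabla V|\,dx$.

Fix $z\in\Gamma$. Put $u_r(y):=u(z+ry)/r$ and $\mu_r:=r^{1-d}\mu(z+r\,\cdot)$. On each ball $B_R$ we have $|\mu_r|(B(y,s))\leq Cs^{d-1}$, uniformly for small $r$. Write $u_r=h_r-G_{B_R}\mu_r$ for the rescaled operator. By (\ref{green}) the potentials are uniformly bounded. They are also equicontinuous in $B_R$: the part of $\mu_r$ in a small ball has a uniformly small potential, and the potential of the rest is harmonic in that ball. Moreover $h_r\geq0$, and $h_r(0)$ is bounded because $u_r(0)=0$. So the family $u_r$ is relatively compact for locally uniform convergence as $r\to0$. If $\mu_r\to\mu_0$ vaguely, each limit $U$ satisfies
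$$
U\geq0,\qquad U(0)=0,\qquad\dv(A(z)\nabla U)=\mu_0\quad\text{in }\R^d .
$$
For $z\notin\Theta$ we have $\mu_0=0$ by (\ref{cacc}), and so $U=0$. This proves (i).

By \cite[Theorem 2.56]{AFP}, $\Theta$ has $\sigma$-finite $\cH^{d-1}$-measure and $\cH^{d-1}|_\Theta\ll\kappa$. By (\ref{sfin}), $\kappa|_\Theta$ is rectifiable. This gives the first assertion of (ii). Since $|\mu|\ll\kappa$, we can write $\mu|_\Theta=\theta\,\cH^{d-1}|_\Theta$. At $\cH^{d-1}$-a.e.\ $z\in\Theta$ the measures $\mu_r$ converge to $\theta(z)\cH^{d-1}|_{n(z)^\perp}$. If such a point lies in $\Gamma$, then
$$
U(y)-\frac{\theta(z)}{2\,n\cdot A(z)n}\,|y\cdot n|
$$
solves the homogeneous equation in $\R^d$. It vanishes at $0$ and is bounded below by $-C|y|$, so it is linear by Liouville's theorem. Hence $U(y)+U(-y)$ is the same for all limits $U$, and (\ref{J}) holds with $J=\theta/(n\cdot An)$. Finally, (\ref{carried}) gives $\nu=\theta\,\cH^{d-1}|_{\Gamma\cap\Theta}$, and (iii) follows from (\ref{nu}).
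\end{proof}

We now specify the process. Let $m$ have $(d-1)$-dimensional growth, with $dx\ll m$. Then $m$ defines a strictly increasing continuous additive functional of the diffusion generated by $\cL_b$ and killed on leaving $I$. We let $X$ be the corresponding time change. In (\ref{osp}) the reward is zero from the lifetime of $X$ onwards, and we assume $V\not\equiv\infty$.

The following facts are standard. The continuous solutions of $\cL_bh=\alpha hm$ form a Brelot harmonic space \cite{HH,BHH}, whose non-negative hyperharmonic functions are the $\alpha$-excessive functions of $X$. The value function is the least such majorant of $g$ \cite[Chapter 3]{Shir}. As $g$ is continuous, $V$ is finite and continuous and solves the equation off $\Gamma$ \cite[Proposition 2.2.3]{CC}. Being a locally bounded supersolution, $V$ lies in $W^{1,2}_{loc}$ and satisfies $\cL_bV=\alpha Vm-\sigma_V$, with $\sigma_V\geq0$ carried by $\Gamma$.

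\begin{thm}\label{value}
Let $X$ be as above, let $g\geq0$, and assume {\rm(L)} and $V\not\equiv\infty$. Then smooth fit holds at every point of $\Gamma\setminus\Theta$, the expansion {\rm(\ref{J})} holds for $V-g$ at $\cH^{d-1}$-a.e.\ point of $\Gamma\cap\Theta$, and
\begin{equation}\label{formula}
\sigma_V=\one_\Gamma\,(\alpha gm-\cL_bg)-J\,(n\cdot An)\,\cH^{d-1}|_{\Gamma\cap\Theta}.
\end{equation}
In particular, $\sigma_V=\one_\Gamma(\alpha gm-\cL_bg)$ if and only if smooth fit holds at $\cH^{d-1}$-a.e.\ point of $\Gamma$.
\end{thm}
\begin{proof}
Apply Proposition \ref{vi} with $\varphi=\alpha V$. Since $V-g\geq0$, smooth fit at a point where (\ref{J}) holds is equivalent to $J=0$.
\end{proof}

\begin{remark}
{\bf (i)} Formula (\ref{formula}) can be compared with the sticky Brownian motion of \cite[Section 4.2]{ST}. There $m=2\,dx+2c\,\delta_0$ and $g(x)=(1+x)^+$. When the stopping threshold is $0$, one has $J(0)=1-\sqrt{2\alpha}$. Read with $d=1$, (\ref{formula}) gives $\sigma_V(\{0\})=2\alpha c+\sqrt{2\alpha}-1$, which is the atom found there.

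{\bf (ii)} Let $\Phi$ be smooth with $\nabla\Phi\neq0$, let $\chi$ be the Cantor function, and put $m=2\,dx+|D(\chi\circ\Phi)|$. With $A={\rm Id}$ and $b=0$, $X$ is a Brownian motion which is sticky on a Cantor family of hypersurfaces. For a $C^2$ reward, $\Theta$ is empty. Hence smooth fit holds on all of $\Gamma$ and $\sigma_V=\one_\Gamma(\alpha gm-\Delta g)$, however $\partial\Gamma$ meets the sticky set.
\end{remark}

\subsection{Example: American options on several assets}

Let $I=\R^d$ and $m=dx$, and let $A$ and $b$ be constant. Then $X$ is the vector of log-prices in a non-degenerate Black--Scholes model. Let $p$ be its transition density. Suppose that $g$ is locally a difference of convex functions and that $0\leq g(x)\leq Ce^{C|x|}$. This covers every non-negative difference-of-convex function of the prices with polynomial growth. Put
$$
V(t,x):=\sup_{\tau\leq t}\E_x\big(e^{-\alpha\tau}g(X_\tau)\big),\qquad\Gamma_t:=\{x:V(t,x)=g(x)\}.
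$$
Up to an $\cH^{d-1}$-null set, $\Theta$ is now contained in the jump set of $\nabla g$.

\begin{proposition}
For a.e.\ $t>0$ the function $V(t,\cdot)-g$ has the expansion {\rm(\ref{J})}, with a coefficient $J_t$, at $\cH^{d-1}$-a.e.\ point of $\Gamma_t\cap\Theta$. For all $T>0$ and $x\in\R^d$,
$$
V(T,x)=\E_x\big(e^{-\alpha T}g(X_T)\big)+\int_0^Te^{-\alpha(T-t)}\int p(T-t,x,y)\,\sigma_t(dy)\,dt,
$$
where
$$
\sigma_t=\one_{\Gamma_t}(\alpha g\,dy-\cL_bg)-J_t\,(n\cdot An)\,\cH^{d-1}|_{\Gamma_t\cap\Theta}.
$$
\end{proposition}
\begin{proof}
By the general theory \cite{PS}, $V$ is continuous, and $\sigma:=(\partial_t-\cL_b+\alpha)V$ is a non-negative measure carried by $\{V=g\}$. Also $V(0,\cdot)=g$, $V$ is non-decreasing in $t$, and $V$ grows at most exponentially in $x$. The parabolic Riesz representation is thus the stated formula with $\sigma(dt,dy)$ in place of $\sigma_t(dy)\,dt$. It remains to identify $\sigma$.

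For $0<h<1$ put $w_h(t,x):=(V(t+h,x)-V(t,x))/h\geq0$. Where $w_h>0$ we have $V(t+h,x)>g(x)$, so $w_h$ is a subsolution there. Being continuous and non-negative, it is a subsolution everywhere. Moreover $\int_0^Tw_h(t,x)\,dt\leq V(T+1,x)$. The mean value inequality then bounds $w_h$ locally in $(0,\infty)\times\R^d$, uniformly in $h$. So $\partial_tV$ is locally bounded. It vanishes a.e.\ on $\{V=g\}$.

It follows that $\sigma=\sigma_t\,dt$, where for a.e.\ $t$
$$
\sigma_t:=(\partial_tV+\alpha V)(t,\cdot)\,dy-\cL_bV(t,\cdot)
$$
is a non-negative measure carried by $\Gamma_t$. For such $t$, $V(t,\cdot)$ is continuous and $\cL_bV(t,\cdot)$ is locally bounded above, so $V(t,\cdot)\in W^{1,2}_{loc}$. Now apply Proposition \ref{vi} with $\varphi=(\partial_tV+\alpha V)(t,\cdot)$.
\end{proof}

\subsection{Example: Smooth fit with a non-zero contact measure}

We finish by showing that the word ``laminated'' cannot be removed from (L). We use the following theorem of Wolff \cite{W95}; see also \cite{LVV}. There are a bounded domain $\Omega\subset\R^3$ and $\eps\in(0,1)$ such that its classical harmonic measure $\omega$ satisfies $\omega(B(x,r))=O(r^{2+\eps})$ as $r\to0$, for all $x$ in a set of positive $\omega$-measure.

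\begin{proposition}
Let $X$ be standard Brownian motion in $\R^3$ and let $\alpha>0$. There is a bounded reward $g\geq0$ of class $C^1$ such that $\Delta g$ is a measure, $|\Delta g|$ has $2$-dimensional growth, and smooth fit holds at every point of $\Gamma$, but
$$
\sigma_V\neq\one_\Gamma\,(\alpha gm-\Delta g).
$$
\end{proposition}
\begin{proof}
Choose a compact set $K$ of regular points of $\partial\Omega$ with $\omega(K)>0$ and $\omega(B(x,r))\leq Cr^{2+\eps}$ for all $x\in K$ and $r>0$. For $y\notin K$ let $\eta_y$ be the uniform probability measure on $B(y,\dist(y,K)/2)$. For $y\in K$ let $\eta_y=\delta_y$. Put $\tilde\omega:=\int\eta_y\,\omega(dy)$.

Let $x\in\R^3$ and $s=\dist(x,K)$. If $\eta_y$ charges $B(x,r)$, then $\dist(y,K)\geq\frac23(s-r)$, and $y$ is within $2(s+r)$ of a point of $K$ nearest to $x$. These $y$ have $\omega$-measure at most $C(s+r)^{2+\eps}$. If $s>2r$, each of them also satisfies $\eta_y(B(x,r))\leq C(r/s)^3$. Hence
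\begin{equation}\label{frost}
\tilde\omega(B(x,r))\leq Cr^{2+\eps}\qquad\text{for all }x\text{ and }r .
\end{equation}

Let $N$ denote the Newtonian potential. Let $\rho$ be the uniform probability measure on a small ball in $\Omega$ centred at the pole of $\omega$, and put $u:=N\rho-N\tilde\omega$. By (\ref{frost}), $u\in C^1(\R^3)$. The function $N\rho-N\omega$ is non-negative and vanishes on $K$ and off $\bar\Omega$. Also $N\eta_y\leq N\delta_y$, with equality outside the ball which carries $\eta_y$. So $u\geq0$, $u$ vanishes on $K$, and $u$ has compact support.

Let $Q$ be a closed ball disjoint from $K$ and from the support of $u$. Take a smooth $\phi\geq0$, $\phi\not\equiv0$, with support in $Q$. Let $V$ be the bounded solution of $(2\alpha-\Delta)V=\phi$; it is smooth and positive. Choose a smooth $\psi$ with $0\leq\psi\leq1/2$ whose zero set is $K\cup Q$. For small $\delta>0$ the function
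$$
g:=(1-\psi)V-\delta u
$$
is non-negative and has the stated regularity.

The function $V$ is an $\alpha$-excessive majorant of $g$. It is also the expected reward of stopping on entry to $Q$. So it is the value function, $\Gamma=K\cup Q$, and $\sigma_V=\phi\,dx$. Smooth fit holds on $\Gamma$ because $V-g$ is non-negative and $C^1$. However, $\sigma_V(K)=0$, while
$$
(\alpha gm-\Delta g)(K)=\Delta(\psi V+\delta u)(K)\geq\delta\,\omega(K)>0 .\qedhere
$$
\end{proof}

\end{document}
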